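# DENSELY PSEUDOMONOTONE WEIGHTED QUASI-VARIATIONAL INEQUALITIES: COUNTEREXAMPLES AND THE ROLE OF MEASURABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Ansari, Chan and Yang for weighted quasi-variational inequalities with radially continuous, densely pseudomonotone operators is shown to fail, even for a constant constraint map. Two counterexamples are built from derivations of the real field. The first is a two-person game on a square. The second, in any Hilbert space of dimension at least three, agrees with a translate of the identity on a segment-dense set. It is then proved that a radially continuous weak\* Borel operator which is quasimonotone on a segment-dense set is quasimonotone everywhere, provided its convex domain is compact, finite dimensional, or closed or open in a Banach space. With an additional density condition on the constraint map, this gives a corrected existence theorem for densely quasimonotone operators. For compact convex sets in Euclidean spaces and constant constraints, the original statement is independent of ZF + DC, if ZF is consistent.

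## 1. INTRODUCTION

Luc [11] showed that a variational inequality remains solvable when pseudomonotonicity is required only at the points of a segment-dense set. In his definition each such point is compared with all points of the domain, and the operator is weak\* continuous along segments. Multivalued versions were given in [10]. Aussel and Hadjisavvas [2] proved existence for operators that are quasimonotone on the whole domain, under a continuity condition which involves only the component of the operator along each segment. The passage from dense subsets to the whole domain has also been studied. Kassay et al. [4] treated weak\* hemicontinuous operators that are locally monotone outside suitable meagre sets. László and Viorel [9] treated lower semicontinuous operators that are locally generalized monotone on a self segment-dense set.

Ansari, Chan and Yang [1] used dense pseudomonotonicity to study weighted quasi-variational inequality problems (for short, WQVIP) and constrained Nash equilibria. Their Definition 4.4 weakens Luc's assumptions twice. Both points being compared lie in the segment-dense set, and only the component of the operator along a segment has to be continuous on that segment. We call the latter property *radial continuity*. Theorem 4.2 and Corollary 4.1 of [1] assert existence under these assumptions. Our aim is to determine how much of this assertion holds and how far it can be extended.

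The answer depends on measurability. If $\partial$ is a derivation of the field $\mathbb R$, the vector field $(-\partial x_2,\partial x_1)$ has an *affine* component along every line, although it is nonmeasurable when $\partial\ne0$. From this observation we obtain a two-person game on a square which meets all hypotheses of [1, Theorem 4.2] and has no equilibrium (Theorem 3.1). In dimension at least three, strengthening the monotonicity on the segment-dense set does not help, since the operator can equal $x-a$ there (Theorem 3.2).

In the positive direction, we show that a radially continuous weak\* Borel operator inherits quasimonotonicity, and likewise monotonicity, from any segment-dense set. The convex domain may be compact, finite dimensional, or closed or open in a Banach space. In finite dimensions any dense set suffices, and Borel measurability can be replaced by Lebesgue measurability, the Baire property or local boundedness (Theorem 4.1). Unlike [4, 9, 11], this uses no continuity of the components transversal to a segment. Unlike [2], it assumes no monotonicity outside the dense set. For such operators, pseudomonotonicity in [1, Theorem 4.2] can be weakened to quasimonotonicity, once a density condition is imposed on the values of the constraint map (Theorem 4.2).

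Section 2 fixes the terminology and recalls the tools. Section 3 contains the counterexamples. Section 4 contains the positive results, an application to Pareto equilibria and the independence statement.

## 2. PRELIMINARIES AND FORMULATIONS

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $X$. Let $f:K\to X^*$, and let $A:K\to2^K$ have nonempty convex values. We write
$$\psi(x,y)=\langle f(x),y-x\rangle\qquad(x\in K,\ y\in X)$$
and consider the problem

(QVI) Find $\bar x\in A(\bar x)$ such that $\psi(\bar x,y)\ge0$ for all $y\in A(\bar x)$.

When $A(x)=K$ for all $x$, it is denoted by (VI).

The problem (WQVIP) of [1] is the case of finite products $X=\prod X_i$, $K=\prod K_i$, $A=\prod A_i$, with
$$\langle f(x),v\rangle=\sum_i W_i\cdot\langle F_i(x),v_i\rangle. \tag{2.1}$$
Here $F_i:K\to(X_i^*)^{\ell_i}$, and the weights satisfy $W_i\in\mathbb R_+^{\ell_i}\setminus\{\mathbf 0\}$.

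**Definition 2.1.** [11] A set $K^0\subseteq K$ is *segment-dense* in $K$ if every $x\in K$ is a cluster point of $[x,x^0]\cap K^0$ for some $x^0\in K^0$. We also regard a singleton as segment-dense in itself.

**Definition 2.2.** The operator $f$ is called

(i) *monotone on* $K^0$ if $\psi(x,y)+\psi(y,x)\le0$ for all $x,y\in K^0$;

(ii) *pseudomonotone* (respectively, *quasimonotone*) *on* $K^0$ if, for $x,y\in K^0$, the inequality $\psi(x,y)\ge0$ (respectively, $\psi(x,y)>0$) implies $\psi(y,x)\le0$;

(iii) *densely pseudomonotone* if it is pseudomonotone on some segment-dense subset of $K$;

(iv) *radially continuous* if $t\mapsto\langle f(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$;

(v) *weak\* Borel* if $x\mapsto\langle f(x),v\rangle$ is Borel for every $v\in X$.

For the operator (2.1), conditions (iii) and (iv) are exactly the weighted dense pseudomonotonicity and weighted hemicontinuity of [1, Definition 4.4].

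Besides these two conditions, [1, Theorem 4.2 and Corollary 4.1] assume that the constraint maps have open fibres at the points of segment-dense sets, that $F=\{x:x\in A(x)\}$ is nonempty and closed, and that

(C) there are a nonempty compact set $D\subseteq K$ and $\tilde y\in K$ with $\tilde y\in A(x)$ and $\psi(x,\tilde y)<0$ for all $x\in K\setminus D$.

These further assumptions hold automatically for (VI) on a compact set.

**Definition 2.3.** The convex set $K$ is *admissible* in each of the following cases:

- $K$ is compact;
- $K$ is finite dimensional;
- $X$ is a Banach space, with its norm or weak topology, and $K$ is norm-closed or norm-open.

Let $\Delta=\{\lambda\in\ell^1:\lambda\ge0,\ \sum\lambda_n=1\}$, which is a Polish space. Let $\Delta_0$ be the set of its finitely supported points. The next fact on convex series is standard; compare [3].

**Lemma 2.1.** *Let $K$ be compact, or bounded and finite dimensional, or bounded and closed or open in a Banach space with its norm topology. For any sequence $(c_n)$ in $K$, the formula $b(\lambda)=\sum\lambda_nc_n$ defines a continuous affine map $b:\Delta\to K$.*

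*Proof.* For $\lambda,\mu\in\Delta_0$ we have $b(\lambda)-b(\mu)\in\frac12\|\lambda-\mu\|_1(K-K)$. Thus $b$ is uniformly continuous on $\Delta_0$. It extends to a continuous affine map of $\Delta$ into the complete set $\overline K$, and this extension is given by the series.

If $K$ is open, $b(\lambda)$ is a convex combination of a point of $K$, with positive weight, and a point of $\overline K$. Hence it lies in $K$. If $K$ is finite dimensional, separation shows that $b(\lambda)$ lies in the relative interior of $\operatorname{co}\{c_n:\lambda_n>0\}$. ∎

We use two classical theorems.

**Theorem 2.1.** (Kuratowski–Ulam; see [5, 8.41].) *A set with the Baire property in a product of two Polish spaces is meagre if and only if its sections over a comeagre set of points of one factor are meagre. Either factor may be used.*

In particular, the product of two arbitrary nonmeagre sets is nonmeagre, because every meagre set lies in a meagre Borel set.

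**Theorem 2.2.** (Open form of the KKM lemma [6].) *If open sets $V_0,\dots,V_m$ cover $\operatorname{co}\{y_0,\dots,y_m\}$, then $\operatorname{co}\{y_j:j\in J\}$ meets $\bigcap_{j\in J}V_j$ for some nonempty $J$.*

Finally, a *derivation* is an additive map $\partial$ satisfying $\partial(rs)=r\,\partial s+s\,\partial r$. A derivation of a field of characteristic zero extends uniquely to each algebraic extension; see [8, Chapter VIII] and [7, Chapter 14].

Fix a transcendence basis $T$ of $\mathbb R$ over $\mathbb Q$ containing $\pi$. For $\tau\in T$, let $\partial_\tau$ be the derivation of $\mathbb R$ that equals $1$ at $\tau$ and vanishes on $T\setminus\{\tau\}$. It acts coordinatewise on vectors. We say that $r$ *involves* $\tau$ if $\partial_\tau r\ne0$. Uniqueness of extensions gives the following properties.

- **(D1)** The kernel of $\partial_\tau$ is a subfield which contains every real number algebraic over it.
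- **(D2)** Each real number involves only finitely many elements of $T$.
- **(D3)** The derivations $\partial_\tau$ commute. Hence $\partial_\tau r$ involves only elements that $r$ involves.

## 3. NASH EQUILIBRIUM PROBLEMS AND VARIATIONAL INEQUALITIES WITHOUT SOLUTIONS

We begin with the classical trace argument showing that the logarithm is not algebraic.

**Lemma 3.1.** *There is no $r\in\mathbb R$ with $\partial_\pi r=1/\pi$.*

*Proof.* Put $k=\mathbb Q(T\setminus\{\pi\})$, and extend $\partial_\pi$ to $\mathbb C$, the algebraic closure of $k(\pi)$. By uniqueness, this extension commutes with all automorphisms of $\mathbb C$ over $k(\pi)$. If $\partial_\pi r=1/\pi$, then the conjugates of $r$ satisfy the same equation. So does their average, which lies in $k(\pi)$. But the derivative of a rational function has no simple pole. ∎

**Theorem 3.1.** *Let $K=[0,\pi]^2$, write $\partial=\partial_\pi$, and set*
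$$f(x)=(f_1(x),f_2(x))=\Big(\frac1\pi-\partial x_2,\ \partial x_1-\frac1\pi\Big).$$
*Then*

(i) *$t\mapsto\langle f(x+tv),v\rangle$ is affine for all $x,v\in\mathbb R^2$;*

(ii) *$f$ is densely pseudomonotone on $K$;*

(iii) *(VI) has no solution.*

*Proof.* (i) We have $\partial(x_i+tv_i)=\partial x_i+t\,\partial v_i+v_i\,\partial t$. The terms containing $\partial t$ cancel in the inner product, leaving
$$\langle f(x+tv),v\rangle=\langle f(x),v\rangle+t(v_2\,\partial v_1-v_1\,\partial v_2). \tag{3.1}$$

(ii) Put $e=(1,-1)$ and
$$K^0=\{x\in K:f(x)=\mu e\text{ for some }\mu>0\}.$$
On $K^0$ the sign of $\psi(x,y)$ is that of $\langle e,y-x\rangle$, so $f$ is pseudomonotone there. To prove segment-density, fix $x\in K$ and note that $f_1(x)+f_2(x)=\partial(x_1-x_2)$.

Suppose first that $\partial x_1=\partial x_2$. Then $x$ is neither $(0,\pi)$ nor $(\pi,0)$. Hence $K$ contains a short segment from $x$ in one of the directions $\pm(1,1)$. At each point $z$ of this segment with $z_1\in\mathbb Q$, we have $\partial z_1=\partial z_2=0$ and $f(z)=e/\pi$. These points belong to $K^0$ and accumulate at $x$.

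Suppose next that $\partial x_1\ne\partial x_2$. Then $f(x)$ and $e$ are linearly independent, and $x$ is neither $(0,0)$ nor $(\pi,\pi)$. We claim that there is $v\in\mathbb Q^2$ such that $x+tv\in K$ for small $t>0$ and
$$\langle f(x),v\rangle\langle e,v\rangle>0 .$$
If $x$ is not a corner, take any rational $v$ satisfying the inequality and change its sign if necessary. At $(0,\pi)$ take $v=(0,-1)$, and at $(\pi,0)$ take $v=(-1,0)$.

There are arbitrarily small $t>0$ for which $\langle e,x+tv\rangle$ is rational. For these $t$ we have $f(x+tv)=\mu e$ for some $\mu$. Since $\partial v=0$, formula (3.1) gives $\mu\langle e,v\rangle=\langle f(x),v\rangle$. Hence $\mu>0$ and $x+tv\in K^0$.

(iii) By Lemma 3.1, neither component of $f$ ever vanishes. At a solution, $f_i>0$ forces $x_i=0$ and $f_i<0$ forces $x_i=\pi$. A solution is therefore a corner. The four corners are excluded by
$$f_2(0,0)<0,\qquad f_1(0,\pi)<0,\qquad f_2(\pi,\pi)>0,\qquad f_1(\pi,0)>0.\qquad∎$$

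**Remark 3.1.** Take two players with $K_i=A_i(x)=[0,\pi]$, $\ell_i=1$, $W_i=1$, and losses $\phi_i(x)=x_if_i(x)$. Each loss is linear in the player's own variable, with partial derivative $f_i$. All hypotheses of [1, Theorem 4.2] hold, yet (WQVIP) has no solution and the game has no Nash equilibrium. The proof in [1] uses continuity of $\psi(\cdot,y)$ along all segments. Radial continuity provides it only along lines through $y$.

The next theorem shows that the failure persists when the operator is strongly monotone, and even a translate of the identity, on the segment-dense set.

**Theorem 3.2.** *Let $H$ be a real Hilbert space of dimension at least three, let $K\subseteq H$ be convex, and let $B$ be a closed ball of positive radius in the interior of $K$. There exist $a\in\operatorname{int}B$ and a radially continuous $f:H\to H$ such that*

(i) *$f(x)=x-a$ outside $B$ and on a segment-dense subset of $K$;*

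(ii) *(VI) has no solution on $K$.*

Condition (C) holds here with $D=B$ and $\tilde y=a$, when $H$ carries its weak topology.

For the proof we construct a map $h:\mathbb R^3\to\mathbb R^3$ which is a formal curl with respect to three derivations. Split $T$ into *levels* $T_0,T_1,\dots$, and split the levels into sequences called *blocks*, as follows.

- Level $T_0$ is a single block $(\tau_m)_{m\ge1}$. Its first element is denoted by $\xi$.
- For $n\ge1$, level $T_n$ consists of continuum many blocks $(\tau_m)_{m\ge0}$. We call $\tau_0$ the *head* of such a block.

Consider pairs $(P,u)$, where $P$ is a polynomial in one variable with coefficients in $\mathbb R^3$ and $u\in\mathbb R^3\setminus\{0\}$. Label the blocks of level $n\ge1$ by those pairs for which $u$ and the coefficients of $P$ involve only elements of lower levels. Use each such pair at least twice. By (D2), every pair labels at least two blocks.

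Let $e_1,e_2,e_3$ be the standard basis. In each block define
$$\nabla\tau_0=P(\tau_0)+\tau_1u,\qquad \nabla\tau_m=\tau_{2m}e_1+\tau_{2m+1}e_2\quad(m\ge1), \tag{3.2}$$
where $(P,u)$ is the label and the first formula is omitted at level $0$. Thus $\nabla\tau$ involves only elements of the block of $\tau$ and of lower levels.

For $t\in\mathbb R$ and $x\in\mathbb R^3$, set
$$\nabla t=\sum_{\tau\in T}(\partial_\tau t)\nabla\tau,\qquad h(x)=\sum_{\tau\in T}\nabla\tau\times\partial_\tau x .$$
Both sums are finite. The map $h$ is $\mathbb Q$-linear, and the product rule gives
$$h(x+tv)=h(x)+t\,h(v)+\nabla t\times v. \tag{3.3}$$
Consequently
$$\langle h(x+tv),v\rangle=\langle h(x),v\rangle+t\langle h(v),v\rangle. \tag{3.4}$$

**Lemma 3.2.** *Through every $x\in\mathbb R^3$ passes a line in which the zeros of $h$ are dense.*

*Proof.* Choose orthonormal vectors $u,w$ orthogonal to $h(x)$, and define the polynomial
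$$q(s)=\langle h(w)+s\,h(u),\,w+su\rangle .$$
Let $\sigma$ be the head of a block labelled $(-q\,(u\times w),u)$, and put $v=w+\sigma u$. Then $v\ne0$ and $v\perp h(x)$. By (3.3) and (3.2),
$$\langle h(v),v\rangle=q(\sigma)+\langle\nabla\sigma,u\times w\rangle=0 .$$

Thus $h(x)+s\,h(v)$ is orthogonal to $v$ for every $s$. It follows that the polynomial
$$P(s)=|v|^{-2}\big(h(x)+s\,h(v)\big)\times v$$
satisfies $P(s)\times v=-h(x)-s\,h(v)$.

Let $t\ne t'$ be the heads of two blocks labelled $(P,v)$. By (3.2) and (3.3), $h(x+tv)=h(x+t'v)=0$. All rational affine combinations of these two points are also zeros of $h$. ∎

Fix a nonzero rational $\rho$ with $|\rho\xi|<1$, and put $a=\rho\xi e_1$.

**Lemma 3.3.** *No $x\in\mathbb R^3$ with $|x|<1$ satisfies*
$$x-a+(1-|x|^2)h(x)=0. \tag{3.5}$$

*Proof.* Suppose that $x$ does. If $x$ involved no element of $T$, then $h(x)=0$ and $x=a$, whereas $a$ involves $\xi$. So there is a highest level $n$ containing an element involved in $x$. Choose a block $\mathcal B$ of level $n$ containing such an element. Let $\tau_m$ be the element of $\mathcal B$ of largest index that $x$ involves.

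Let $\theta\in\mathcal B\setminus\{\xi\}$ have index greater than $m$. Neither $x$ nor $a$ involves $\theta$, so (3.5) gives $\partial_\theta h(x)=0$. If $\tau\notin\mathcal B$ has level at most $n$, then $\nabla\tau$ does not involve $\theta$. Using (D3), we obtain
$$\sum_{\tau\in\mathcal B}(\partial_\theta\nabla\tau)\times\partial_\tau x=0. \tag{3.6}$$

If $m\ge1$, take $\theta=\tau_{2m}$ and then $\theta=\tau_{2m+1}$. This gives
$$e_1\times\partial_{\tau_m}x=e_2\times\partial_{\tau_m}x=0,$$
so $\partial_{\tau_m}x=0$, contrary to the choice of $m$.

Hence $m=0$ and $n\ge1$. Let $(P,u)$ be the label of $\mathcal B$, and write $\partial=\partial_{\tau_0}$. Taking $\theta=\tau_1$ in (3.6) gives $u\times\partial x=0$.

Decompose $x=y+su$ with $y\perp u$. Since $\partial u=0$ and $\partial x$ is a nonzero multiple of $u$, we have $\partial y=0$ and $\partial s\ne0$. The vectors $y$ and $u$ therefore involve only elements outside $\mathcal B$ of level at most $n$. It follows that $\partial h(y)=\partial h(u)=0$. Also $\partial a=0$.

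Take the inner product of (3.5) with $u$ and use (3.4). We find that $s$ is a root of the polynomial
$$R(Z)=|u|^2Z-\langle a,u\rangle+\big(1-|y|^2-|u|^2Z^2\big)\big(\langle h(y),u\rangle+Z\langle h(u),u\rangle\big).$$
The product on the right is either zero or of degree at least two, so $R\ne0$. All coefficients of $R$ lie in $\ker\partial$. By (D1), $\partial s=0$, a contradiction. ∎

*Proof of Theorem 3.2.* After a translation and a dilation, $B$ is the unit ball. Identify a three-dimensional subspace of $H$ with $\mathbb R^3$, let $\Pi$ be the orthogonal projection onto it, and put
$$f(x)=x-a+\max\{0,1-\|x\|^2\}\,h(\Pi x).$$
By (3.4), $f$ is radially continuous.

The set $\{x\in K:f(x)=x-a\}$ is segment-dense in $K$. At a point with $\|x\|<1$, this follows from Lemma 3.2 applied to $\Pi x$. At any other point of $K$, use a short radial segment in $K$ lying outside the open unit ball.

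If $\|x\|\ge1$, then $\psi(x,a)=-\|x-a\|^2<0$, so $x$ is not a solution. A solution with $\|x\|<1$ would be interior to $K$ and would satisfy $f(x)=0$. This forces $x=\Pi x$ and contradicts Lemma 3.3. ∎

**Remark 3.2.** The set $\{x\in K:h(\Pi x)=0\}$ is dense in $K$ and closed under rational convex combinations. It is therefore self segment-dense in the sense of [9]. Thus existence also fails with that notion of density.

Moving constraints cause a separate and elementary obstruction. The proof of [1, Lemma 4.1] takes the trace of a segment-dense set on a convex subset to be segment-dense in that subset. This need not hold.

**Example 3.1.** Let $K=[0,1]^2$, $K^0=K\setminus((0,1]\times\{0\})$ and $f\equiv(-1,0)$. Put $A(x)=[0,1]\times\{0\}$ if $x_1\le1/2$, and $A(x)=\{(0,0)\}$ otherwise.

The set $K^0$ is segment-dense and meets every $A(x)$. For $y\in K^0$, the fibre $A^{-1}(y)$ is empty or equal to $K$. The set $F=[0,1/2]\times\{0\}$ is closed, and (C) holds with $D=K$. Nevertheless, for each $x\in F$ the point $y=(1,0)\in A(x)$ satisfies $\psi(x,y)<0$. Hence (QVI) has no solution.

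## 4. EXISTENCE RESULTS

We first show that radial continuity gives some control of $\psi(\cdot,x)$ away from a given line through $x$. The first two lemmas need no measurability. They play the part of the classical quasicontinuity of separately continuous functions.

Let $\Theta=\{(s,t):s,t\ge0,\ s+t\le1\}$.

**Lemma 4.1.** *Let $f$ be radially continuous, let $x,y,w\in K$, and put $z(s,t)=x+s(y-x)+t(w-x)$. If $\psi(y,x)>c$ and $N$ is an open neighbourhood of $(1,0)$ in $\Theta$, then*
$$\{(s,t)\in N:\psi(z(s,t),x)>c\}$$
*is nonmeagre.*

*Proof.* For any $p\in X$, the function $\psi(\cdot,p)$ is continuous on each segment of $K$ whose line contains $p$. In particular, there is an open interval $J\subseteq(1/2,1)$ such that $(a,0)\in N$ and $\psi(z(a,0),x)>c$ for all $a\in J$.

For a positive integer $m$, put $p_m^\pm=z(0,\pm1/m)$. These points need not belong to $K$. For each $a\in J$ there is $m$ such that $\psi(z(a,0),p_m^\pm)>c$ for both signs. The points $z(a(1\mp mt),t)$ lie on a line through $z(a,0)$ and $p_m^\pm$. Hence there is $n$ such that, for both signs and all $t\in[0,1/n]$,
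$$(a(1\mp mt),t)\in N,\qquad \psi\big(z(a(1\mp mt),t),\,p_m^\pm\big)>c. \tag{4.1}$$

By Baire's theorem, one pair $(m,n)$ works for all $a$ in a nonmeagre set $E\subseteq J$. We may assume that $\operatorname{diam}E\le1/n$.

For $a<a'$ in $E$, put
$$s=\frac{2aa'}{a+a'},\qquad t=\frac{a'-a}{m(a+a')}.$$
Then $0<t\le1/n$ and $s=a(1+mt)=a'(1-mt)$. Apply (4.1) to $a$ with $p_m^-$ and to $a'$ with $p_m^+$. Since $x$ is the midpoint of these two points, we get $(s,t)\in N$ and
$$\psi(z(s,t),x)=\tfrac12\psi(z(s,t),p_m^-)+\tfrac12\psi(z(s,t),p_m^+)>c .$$

The set $E\times E$ is nonmeagre. By symmetry, so is its part where $a<a'$. Finally, $(a,a')\mapsto(s,t)$ is a homeomorphism of $\{0<a<a'\}$ onto the open set $(0,\infty)\times(0,1/m)$. The assertion follows. ∎

A segment-dense set may miss a given triangle altogether. We therefore transfer Lemma 4.1 to the infinite dimensional simplex.

**Lemma 4.2.** *Let $f$ be radially continuous, let $b:\Delta\to K$ be affine, and let $\alpha,\beta\in\Delta_0$. Put $g(\lambda)=\psi(b(\lambda),b(\alpha))$. If $g(\beta)>c$, then $\{g>c\}$ is nonmeagre in every open neighbourhood $O$ of $\beta$. The same holds with both inequalities reversed.*

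*Proof.* Suppose that $O\cap\{g>c\}$ lies in a meagre Borel set $M$. Fix $(s,t)\in\Theta$ with $t>0$, and put $\gamma=(1-s-t)\alpha+s\beta$. The map $\omega\mapsto\gamma+t\omega$ is a homeomorphism of $\Delta$ onto $\Delta'=\{\lambda\in\Delta:\lambda\ge\gamma\}$.

Since $\gamma$ has finite support, the set
$$\{\lambda\in\Delta:\lambda_n>\gamma_n\text{ whenever }\gamma_n>0\}$$
is open in $\Delta$. It is also a dense subset of $\Delta'$. Hence $M\cap\Delta'$ is meagre in $\Delta'$, and $\{\omega:\gamma+t\omega\in M\}$ is meagre in $\Delta$.

By Theorem 2.1, there is $\omega\in\Delta$ for which
$$\{(s,t)\in\Theta:(1-s-t)\alpha+s\beta+t\omega\in M\}$$
is meagre. This contradicts Lemma 4.1 with $x=b(\alpha)$, $y=b(\beta)$, $w=b(\omega)$, and $N$ the inverse image of $O$ in $\Theta$. The last assertion follows on replacing $f$ by $-f$. ∎

The bounded case of the next lemma adapts Lebesgue's approximation argument for separately continuous functions.

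**Lemma 4.3.** *Let $U\subseteq\mathbb R^d$ be an open ball and let $f:U\to\mathbb R^d$ be radially continuous. If $f$ is Lebesgue measurable or bounded, then it is Borel.*

*Proof.* Suppose first that $f$ agrees almost everywhere on $U$ with a Borel map $g:\mathbb R^d\to\mathbb R^d$. Let $L(x,v)=\lim_n\langle g(x+v/n),v\rangle$ when a finite limit exists, and $L(x,v)=0$ otherwise. Then $L$ is Borel.

Fix $x\in U$. For almost every $v$, we have $g(x+v/n)=f(x+v/n)$ for all large $n$, and hence $L(x,v)=\langle f(x),v\rangle$. With $\nu$ the standard Gaussian measure, it follows that
$$f(x)=\int L(x,v)\,v\,d\nu(v)\qquad\text{for every }x\in U .$$
Thus $f$ is Borel.

Now suppose that $f$ is bounded. Fix a unit vector $e$ and $\varepsilon>0$. Let $g_0=\langle f,e\rangle$ on $U$, extended by zero. Choose a basis $v_1,\dots,v_d$ with all vectors so close to $e$ that $|g_0-\langle f,v_i\rangle|\le\varepsilon$ on $U$. Let $R_{i,n}$ round the $i$th coordinate in this basis down to a multiple of $1/n$, and define
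$$g_i(x)=\limsup_n g_{i-1}(R_{i,n}x),\qquad i=1,\dots,d.$$

Since $\langle f,v_i\rangle$ is continuous in the direction $v_i$, induction gives $|g_i-g_0|\le2i\varepsilon$ on $U$. The function $g_d$ is an iterated upper limit of step functions, so it is Borel. Hence $\langle f,e\rangle$ is a uniform limit of Borel functions. ∎

We can now prove the main positive result.

**Theorem 4.1.** *Let $f:K\to X^*$ be radially continuous and let $K^0\subseteq K$. Assume one of the following.*

(a) *$K$ is admissible, $K^0$ is segment-dense in $K$, and $f$ is weak\* Borel.*

(b) *$X=\mathbb R^d$, $K$ has nonempty interior, and $K^0$ is dense in $K$. Moreover, $f$ has the Baire property, or is Lebesgue measurable, or is bounded near each point of a dense subset of $K$.*

*If $f$ is quasimonotone (respectively, monotone) on $K^0$, then it is quasimonotone (respectively, monotone) on $K$.*

*Proof.* The conclusion concerns two points at a time. If $K$ is not compact, we may therefore pass to the norm topology and intersect $K$ with an open ball containing these points. The hypotheses are preserved, and Lemma 2.1 applies. In case (b), Lemma 4.3 shows that $f$ has the Baire property under each of the three alternatives.

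We claim that

(∗) if $x,y\in K$, $\psi(y,x)>c$, and $V$ is an open neighbourhood of $y$ in $K$, then $\psi(z,x)>c$ for some $z\in K^0\cap V$.

The first three steps below prove this claim.

*Step 1. Choice of a simplex.* For each $r\in K$ and $n\ge1$, there is $r'\in K$ such that
$$(1-1/n)r+r'/n\in K^0. \tag{4.2}$$
In case (a), choose $r+t(r^0-r)\in K^0$ with $r^0\in K$ and $0\le t\le1/n$, and take $r'=r+nt(r^0-r)$. In case (b), the set $(1-1/n)r+K/n$ has interior points and therefore meets $K^0$.

By countably many enlargements, we obtain a sequence $(c_n)$ in $K$ with $c_1=x$ and $c_2=y$ that has the following property. For every finite rational convex combination $r$ of its terms and every $n$, some term $r'$ satisfies (4.2). In case (b), we also include $d+1$ affinely independent points.

Let $b:\Delta\to K$ be the map of Lemma 2.1. By construction,
$$\Lambda=\{\lambda\in\Delta_0:b(\lambda)\in K^0\}$$
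is dense in $\Delta$.

*Step 2. The function $g(\lambda)=\psi(b(\lambda),x)$ has the Baire property.* In case (a) it is Borel, since
$$g(\lambda)=\sum_n\lambda_n\langle f(b(\lambda)),x-c_n\rangle .$$

In case (b), each nonempty open subset of $\Delta$ contains a set $(1-\varepsilon)\lambda+\varepsilon\Delta$ with $\varepsilon>0$. Its image under $b$ therefore has interior points. It follows that inverse images of meagre sets under $b$ are meagre. Thus $f\circ b$ has the Baire property, and so does $g$.

*Step 3. Proof of (∗).* Choose $c'$ with $c<c'<\psi(y,x)$. Apply Lemma 4.2 with $\alpha$ and $\beta$ the first two vertices of $\Delta$. It shows that $\{g>c'\}\cap b^{-1}(V)$ is nonmeagre. By Step 2, this set is comeagre in some nonempty open set $O\subseteq b^{-1}(V)$.

Choose $\lambda\in O\cap\Lambda$. If $g(\lambda)<c'$, then Lemma 4.2 would make $\{g<c'\}$ nonmeagre in $O$, which is impossible. Thus $g(\lambda)\ge c'>c$, and $z=b(\lambda)$ satisfies (∗).

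*Step 4. Conclusion.* Suppose that $\psi(x,y)>\kappa_1$ and $\psi(y,x)>\kappa_2$. Apply (∗) with $V=\{z\in K:\psi(x,z)>\kappa_1\}$. This replaces $y$ by a point of $K^0$ and preserves both inequalities. Exchanging the roles of the two points, we can then replace $x$ by a point of $K^0$.

The choice $\kappa_1=\kappa_2=0$ proves the quasimonotone case. A violation of monotonicity allows a choice with $\kappa_1+\kappa_2=0$, which proves the monotone case. ∎

The next example shows that admissibility cannot be omitted from (a). It also shows that, in infinite dimensions, local boundedness cannot replace measurability.

**Example 4.1.** Let $Z$ be $\ell^2$ or its subspace $c_{00}$ of finitely supported sequences. Let $K=X=\mathbb R\times Z$, with its inner product. Extend the unit vectors $e_n$ to a Hamel basis of $Z$, and let $t_n(z)$ and $w_n(z)$ be the coefficients of $e_{2n-1}$ and $e_{2n}$ in $z$. Define
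$$\gamma(p,t,w)=\frac{(w-tp)^2}{(w-tp)^2+t^6}\quad\text{for }(t,w)\ne(0,0),\qquad\gamma(p,0,0)=1,$$
and
$$G(p,z)=\prod_n\gamma(p,t_n(z),w_n(z)),\qquad f(p,z)=\big(p-2p\,G(p,z),\,z\big).$$

On any line, only finitely many factors of $G$ differ from $1$. If $p$ is nonconstant on the line, each factor is continuous there. Indeed, consider a point where $t=w=0$. Either $t$ vanishes on the whole line and the factor equals $1$, or $w-tp$ vanishes to order at most two and the factor tends to $1$. If $p$ is constant on the line, $G$ does not enter the component of $f$ along it. Thus $f$ is radially continuous.

Given $(p,z)$, choose $n$ with $t_n(z)=w_n(z)=0$. Then $G$ vanishes at $(p,\,z+s(e_{2n-1}+pe_{2n}))$ for every $s\ne0$. Hence $f$ is the identity on a segment-dense set. It is not quasimonotone, because $f(p,0)=(-p,0)$.

For $Z=c_{00}$, the operator $f$ is Borel. For $Z=\ell^2$, the domain is admissible and $\|f(x)\|\le\|x\|$.

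We return to (QVI). The last paragraph of the following proof uses the local Minty argument of Aussel and Hadjisavvas [2]. The map $Q$ is a variant of the one used in [1].

**Theorem 4.2.** *Let $f$ be radially continuous and quasimonotone on $K^0$, and assume (a) or (b) of Theorem 4.1. Let $A$ have nonempty convex values, and put*
$$S=\{y\in K:A^{-1}(y)\text{ is open in }K\}.$$
*Suppose that $A(x)\cap S$ is segment-dense in $A(x)$ for every $x$, that $F=\{x:x\in A(x)\}$ is closed, and that (C) holds. Then (QVI) has a solution. In particular, this applies to (WQVIP) with the operator (2.1).*

*Proof.* By Theorem 4.1, $f$ is quasimonotone on $K$. Suppose that there is no solution.

Let $A^\circ(x)$ consist of the points that belong to $A(x')$ for all $x'$ in some neighbourhood of $x$. This set is convex, and $A(x)\cap S\subseteq A^\circ(x)\subseteq A(x)$. Define
$$Q(x)=\begin{cases}\{y\in A^\circ(x):\psi(y,x)>0\},&x\in F,\\ A^\circ(x),&x\notin F.\end{cases}$$
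The fibres of $Q$ are open, because those of $A^\circ$ are open, $F$ is closed, and $\psi(y,\cdot)$ is continuous.

We show that $Q(x)\ne\emptyset$. This is clear for $x\notin F$. For $x\in F$, there is $y\in A(x)$ with $\psi(x,y)<0$, and by density we may take $y\in S$. Segment-density and convexity also give $w$ such that $x+t(w-x)\in A^\circ(x)$ for all $t\in(0,1]$.

Choose $\varepsilon\in(0,1)$ so small that $y'=(1-\varepsilon)y+\varepsilon w$ satisfies $\psi(x,y')<0$. For $0<t<1$, the point $z_t=x+t(y'-x)$ is a convex combination of $y$ and a point $x+t'(w-x)$ with $0<t'\le1$. Hence $z_t\in A^\circ(x)$. By radial continuity,
$$\psi(z_t,x)=-t\langle f(z_t),y'-x\rangle>0$$
for small $t$. Thus $z_t\in Q(x)$.

Cover $D$ by finitely many sets $V_j=Q^{-1}(y_j)$, $1\le j\le m$. Put $y_0=\tilde y$ and $V_0=K\setminus D$. By Theorem 2.2, after discarding zero coefficients, there is a convex combination
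$$\bar x=\sum_{j\in J}\lambda_jy_j\in\bigcap_{j\in J}V_j,\qquad\lambda_j>0 .$$
All $y_j$ with $j\in J$ lie in $A(\bar x)$, so $\bar x\in F$. Consequently $\psi(y_j,\bar x)>0$ for $j\in J\setminus\{0\}$. Quasimonotonicity gives $\psi(\bar x,y_j)\le0$ for these $j$. If $0\in J$, then (C) yields $0=\sum_{j\in J}\lambda_j\psi(\bar x,y_j)<0$. Hence $0\notin J$.

For all $x'\in K$ near $\bar x$ and all $j\in J$, we now have $\psi(y_j,x')>0$ and therefore $\psi(x',y_j)\le0$. Averaging gives $\psi(x',\bar x)\le0$. Given $y\in K$, take $x'=\bar x+t(y-\bar x)$, divide by $t$, and let $t\downarrow0$. Radial continuity gives $\psi(\bar x,y)\ge0$. Thus $\bar x$ is a solution, a contradiction. ∎

Consider now a game with vector losses $\Phi_i=(\phi_{i_1},\dots,\phi_{i_{\ell_i}})$. As in [1], a point $\bar x\in A(\bar x)$ is a *weak Pareto equilibrium* if no player can strictly lower all of their losses by a move within $A_i(\bar x)$. It is a *Pareto equilibrium* if no such move lowers one of that player's losses without raising another.

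**Corollary 4.1.** *Let the $X_i$ be normed spaces and let $K=\prod K_i$ be admissible. Let each $\phi_{i_j}$ be Borel on an open set containing $K$, and convex and Gâteaux differentiable in $x_i$ on $K$. Put $F_i=D_{x_i}\Phi_i$. Suppose that the operator (2.1) is radially continuous and quasimonotone on a segment-dense set. Assume also (C) and the conditions on $A=\prod A_i$ in Theorem 4.2. Then there is a weak Pareto equilibrium. If all weights are positive, there is a Pareto equilibrium.*

*Proof.* The partial directional derivatives are pointwise limits of Borel difference quotients, so (2.1) is weak\* Borel. Let $\bar x$ be given by Theorem 4.2. Varying only the $i$th coordinate and using convexity, we see that $\bar x_i$ minimizes $W_i\cdot\Phi_i$ over $A_i(\bar x)$, the other strategies being fixed. Both assertions follow. ∎

Our last result shows that the counterexample of Theorem 3.1 cannot be replaced by one obtained with dependent choice (DC) alone.

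**Corollary 4.2.** *If ZF is consistent, the following statement is neither provable nor refutable in ZF + DC: for every nonempty compact convex $K\subseteq\mathbb R^d$ and every radially continuous, densely pseudomonotone $f:K\to\mathbb R^d$, the problem (VI) has a solution.*

*Proof.* The statement is false in ZFC by Theorem 3.1.

Shelah [12] proved that, if ZF is consistent, so is ZF + DC together with the assertion that every set of reals has the Baire property. In that theory every subset of $\mathbb R^d$ has the Baire property, and hence so does every $f$.

Passing to the affine hull of $K$ and projecting $f$, we may assume that $K$ has interior points. The proofs of Theorem 4.1 in the Baire property case and of Theorem 4.2 use no choice beyond DC. Applied with $A(x)=K$, they give a solution. ∎

**Remark 4.1.**

(a) Theorems 3.1 and 3.2 show that measurability cannot be deleted from case (a) of Theorem 4.2. Example 3.1 shows that segment-density of $A(x)\cap S$ in $A(x)$ cannot be replaced by segment-density of $S$ in $K$.

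(b) Two questions are not settled here. One is whether Theorem 3.2 holds in dimension two. The other is whether admissibility, which Theorem 4.1 needs, is also needed in Theorem 4.2, where (C) is available.
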